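\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Minimax rates and the value of replication in multivariate categorical response regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well one can learn which predictors affect the log odds ratios of a multivariate categorical response when the association among the responses is not assumed to be of low order. The answer depends on whether subjects are measured once or twice. With one trial on each of $n$ subjects and normal predictors, the minimax error is of exact order $(\log n)^{-1/2}$. With uniform predictors, no estimator is uniformly consistent. These lower bounds apply once the numbers of responses and of relevant predictors exceed a multiple of $\log n$, however small the bound on the baseline conditional log odds. When $k$ of the subjects are measured twice, we propose a closed-form estimator whose error is of order $k^{-1/2}$, up to a factor that is polynomial in the number of responses and logarithmic in the number of predictors. Finally, we show that $k$ cannot be replaced with $n$: the number of replicated subjects determines the rate.
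\end{abstract}

\section{Introduction}

Many studies record a long list of categorical outcomes on each subject, for example the presence or absence of several dozen symptoms. A predictor may be unrelated to these outcomes, may change how often each one occurs, or may also change how they occur together. \citet{MR} formalized these three roles and proposed a penalized likelihood method to tell them apart. Their error bound requires more subjects than there are cells in the response table, and the number of cells is exponential in the number of responses. Later methods avoid this requirement by assuming that the responses are associated in a simple way. In this article, we determine what can be learned about the roles without such an assumption.

\subsection{Multivariate categorical response regression model}

Write $[n]=\{1,\dots,n\}$. Let $Y=(Y_1,\dots,Y_G)$ take values in a finite product set $\mathcal Y$, and let $x\in\R^p$. The model of \citet{MR} is
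\begin{equation}\label{eq:model}
P(Y=y\mid x)\ \propto\ \exp\Big\{\beta_0(y)+\sum_{m=1}^p x_m\beta_m(y)\Big\},\qquad y\in\mathcal Y,
\end{equation}
where the intercept $\beta_0$ and the slopes $\beta_m$ are unknown arrays indexed by $\mathcal Y$. The predictors fall into three sets.
\begin{itemize}
\item[] $S_I$: the slope $\beta_m$ is constant, so the predictor is irrelevant.
\item[] $S_M$: the slope is nonconstant and has the form $\sum_g\beta_{m,g}(y_g)$. The predictor then changes no log odds ratio between two responses given the others, and is said to affect only the marginal distributions.
\item[] $S_L$: all remaining predictors. These affect the log odds ratios.
\end{itemize}

We observe $n$ independent subjects with random predictors $x_1,\dots,x_n$. Subject $i$ gives a response $y_i$ drawn from \eqref{eq:model}. Each of the first $k$ subjects also gives a second response $\tilde y_i$, drawn from \eqref{eq:model} independently of $y_i$ given $x_i$. The usual sampling scheme has $k=0$.

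\subsection{Parametric restrictions}

Our minimax results concern the simplest version of the problem. The responses are binary, coded as $\pm1$, and the slopes contain only main effects and two-way interactions:
\begin{equation}\label{eq:slopes}
\beta_m(y)=\sum_{g}B_{m,g}\,y_g+\sum_{g<h}B_{m,gh}\,y_gy_h .
\end{equation}
A unit change in $x_m$ adds $4B_{m,gh}$ to the conditional log odds ratio of $Y_g$ and $Y_h$. Thus $m\in S_L$ exactly when some $B_{m,gh}$ is nonzero. We let the intercept contain interactions of every order, and ask only that its conditional log odds be bounded.

This model is an identifiable, finite-dimensional exponential family with no latent variables. It has $O(G^2)$ parameters of interest for each predictor. One might therefore expect an error of order $n^{-1/2}$ times a polynomial in $G$. We show that the minimax error for the $B_{m,gh}$ is instead as follows; Corollary \ref{cor:rates} gives the precise conditions.
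\begin{center}
\begin{tabular}{|l|cc|}
\hline
Predictors & One trial per subject & $k$ subjects measured twice\\
\hline
Normal & $(\log n)^{-1/2}$ & $k^{-1/2}$\\
Uniform & $1$ & $k^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The one-trial rates are exact up to constants. The replicated rates are exact up to logarithmic factors and a power of $G$. The lower bounds also hold for the easier task of deciding whether one given predictor belongs to $S_M$ or to $S_L$.

\subsection{Existing methods}

Corollary 2 of \citet{MR} allows arbitrary association, and its error bound contains the term $(|\mathcal Y|/n)^{1/2}$. \citet{Cheng} and \citet{Kim} keep only two-way interactions in the intercept and the slopes. \citet{ZMR} select a sparse collection of interaction subspaces, and \citet{MZ} assume a probability tensor of low rank. Guarantees for learning Markov random fields likewise restrict the order of the interactions and the sum of their magnitudes \citep{KM}. Our results show that when each subject is measured once, some restriction on the intercept beyond bounded conditional log odds is necessary.

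With $\beta_0$ unrestricted, \eqref{eq:model} is a semiparametric odds ratio model \citep{Chen}. The intercept can be eliminated by conditioning within pairs of subjects \citep{LQ}, and \citet{Ning} developed this approach for a scalar response and many predictors. The same model arises in inverse optimal transport, where the bound of \citet{Andrade} has a constant exponential in the $\ell_1$-norm of the coefficients. These results do not give a polynomial sample size when many responses each depend on the predictors.

Replication is discussed in Section G.3 of the supplement to \citet{MR}. They expect that, for a fixed total number of trials, distinct subjects are more useful than replicates. For the problem studied here, the reverse holds.

\subsection{Related ideas}

Our closed-form estimator uses integration by parts, as in \citet{Stein} and \citet{Stoker}. It rests on an exact, multivariate form of an approximation of \citet{Neuhaus}, by which a population-averaged logistic slope is the subject-specific slope times one minus the intraclass correlation.

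Our lower bound uses the known fact that positive stable weights rescale the coefficients of logit and proportional hazards models \citep{Hougaard,Cardell}; see also \citet{Ruelle}. Priors that make single observations agree under two hypotheses appear in \citet{Robins}. Logarithmic rates are familiar when a model contains an unknown mixing distribution \citep{Matias}, and slow rates are familiar when identification relies on extreme predictor values \citep{Khan}. Model \eqref{eq:model} has no mixing distribution. The main step in our proof is to show that a fixed intercept with small conditional log odds can imitate one.

\section{Estimators for one and two trials per subject}\label{sec:est}

\subsection{A closed-form estimator based on replicates}

In this subsection, the responses may have any numbers of categories. Let $T:\mathcal Y\to\R^q$ be a vector of contrasts. Under \eqref{eq:slopes}, we take $T(y)$ to list all $y_g$ and $y_gy_h$, so that $\beta_m(y)=B_{m,:}'T(y)$.

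Suppose that for each $m$ we know functions $r_m$ and $\tau_m$ satisfying
\begin{equation}\label{eq:stein}
\E\{r_m(X)f(X)\}=\E\{\tau_m(X)\,\partial_mf(X)\}
\end{equation}
for all smooth bounded $f$ with bounded gradient. For independent standard normal predictors, $r_m(x)=x_m$ and $\tau_m=1$. For independent ${\rm Uniform}(-1,1)$ predictors, $r_m(x)=x_m$ and $\tau_m(x)=(1-x_m^2)/2$. We call these the \textit{normal} and \textit{uniform designs}. Correlated predictors are also allowed: if $X\sim{\rm N}_p(0,\Omega^{-1})$, then $r_m(x)=(\Omega x)_m$ and $\tau_m=1$.

Define
$$\Gamma_m=\E\{r_m(X)T(Y)\},\qquad \Sigma_m=\E\big[\tau_m(X)\Cov\{T(Y)\mid X\}\big],\qquad b_m=\Sigma_m^{-1}\Gamma_m .$$
Under \eqref{eq:model}, $\partial_m\E\{T(Y)\mid x\}=\Cov\{T(Y),\beta_m(Y)\mid x\}$. Hence \eqref{eq:stein} gives
\begin{equation}\label{eq:identity}
\Gamma_m=\E\big[\tau_m(X)\Cov\{T(Y),\beta_m(Y)\mid X\}\big].
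\end{equation}
If $\beta_m=B_{m,:}'T$, it follows that $b_m=B_{m,:}$, whatever the intercept and the other slopes may be. Otherwise, $b_m'T$ is the projection of $\beta_m$ onto the span of $T$ for the weighted within-subject covariance.

Every subject helps to estimate $\Gamma_m$, and the replicated subjects give an unbiased estimator of $\Sigma_m$. With $V_i=T(y_i)-T(\tilde y_i)$, we propose
\begin{equation}\label{eq:twotrial}
\hat b_m=\hat\Sigma_m^{-1}\hat\Gamma_m,\qquad
\hat\Gamma_m=\frac1n\sum_{i=1}^n r_m(x_i)T(y_i),\qquad
\hat\Sigma_m=\frac1{2k}\sum_{i=1}^k\tau_m(x_i)V_iV_i'.
\end{equation}

\subsection{A minimum distance estimator without replicates}\label{sec:md}

Now assume \eqref{eq:slopes}, and suppose that changing one response changes $\beta_0$ by at most $\lambda$. Fix $g\in[G]$. Let $Z_g\in\R^{p\times G}$ have $g$th column $X$ and $h$th column $Y_hX$ for $h\ne g$. Let $\theta_g\in\R^{p\times G}$ have $g$th column $B_{:,g}$ and $h$th column $B_{:,gh}$, where $B_{:,hg}=B_{:,gh}$. With $\langle\cdot,\cdot\rangle$ denoting the trace inner product and $\expit(a)=1/(1+e^{-a})$,
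\begin{equation}\label{eq:sandwich}
\expit(2\langle\theta_g,Z_g\rangle-\lambda)\ \le\ P(Y_g=1\mid X,Y_{-g})\ \le\ \expit(2\langle\theta_g,Z_g\rangle+\lambda).
\end{equation}
In the manner of \citet{Yatracos}, we look for coefficients that nearly satisfy \eqref{eq:sandwich} on average over each of a family of halfspaces. Let $\Theta_s$ be the set of $p\times G$ matrices with at most $s$ nonzero rows. Let $I_\Delta=\mathbf 1(\langle\Delta,Z_g\rangle\ge2\lambda)$, and let $\E_n$ denote the sample average. Define
\begin{align*}
\mathcal D_g(\theta)=\sup_{\Delta\in\Theta_{2s}}\max\Big(&\E_n\big[I_\Delta\{\expit(2\langle\theta,Z_g\rangle-\lambda)-\mathbf 1(Y_g=1)\}\big],\\
&\E_n\big[I_\Delta\{\mathbf 1(Y_g=1)-\expit(2\langle\theta,Z_g\rangle+\lambda)\}\big]\Big).
\end{align*}
Let $\hat\theta_g$ minimize $\mathcal D_g$ over $\Theta_s$ to within $1/n$. For $g<h$, we estimate $B_{:,gh}$ by the $h$th column of $\hat\theta_g$, denoted $\tilde B_{:,gh}$.

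\section{Statistical properties}\label{sec:theory}

We allow $n$, $k$, $p$, $s$ and $G$ to vary, with $s\le p$, and we hold $\lambda>0$ fixed. Let $\mathcal P$ be the class of models \eqref{eq:model} with binary responses and slopes \eqref{eq:slopes} that satisfy the following assumptions.
\begin{itemize}
\item[] \textbf{A1.} (Bounded baseline log odds) $|\beta_0(y)-\beta_0(\tilde y)|\le\lambda$ whenever $y$ and $\tilde y$ differ in one coordinate.
\item[] \textbf{A2.} (Bounded effects) At most $s$ rows of $B$ are nonzero, and $\|B_{:,g}\|_2+\sum_{h\ne g}\|B_{:,gh}\|_2\le\lambda$ for each $g\in[G]$.
\end{itemize}
When $\lambda$ is small, A1 says that at $x=0$ each response is nearly a fair coin given all of the others. Our main result is that even then, the role of a predictor is hard to learn from unreplicated subjects.

\begin{theorem}\label{thm:lower}
Suppose the predictors are independent with a common nondegenerate distribution $\Pi$. Let $n\ge2$ and $0\le k\le n$, and let $t\ge1$ satisfy $P(|X_1|>t)\le1/(20n)$. There are an absolute constant $c>0$ and a constant $C$, depending only on $\lambda$ and $\Pi$, for which the following holds. If $\min(s,G)\ge C\log n$, then every test of
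$$H_0:\ 1\in S_M,\ \ S_L=\emptyset\qquad\text{against}\qquad
H_1:\ S_L=\{1\},\ \ \max_{g<h}|B_{1,gh}|\ge\frac{c\min(\lambda,1)}{t\sqrt{k+1}}$$
has worst-case type I and type II error probabilities over $\mathcal P$ whose sum is at least $4/5$.
\end{theorem}

The test may use $\Pi$, and the proof shows that it may also be told which predictors are relevant. The condition on $s$ and $G$ allows $n$ to be exponential in $\min(s,G)$.

Identity \eqref{eq:identity} explains the difficulty. To pass from $\Gamma_m$ to $B_{m,:}$, one must know how much of the variation in $T(Y)$ occurs within a subject. In our construction, some of the responses carry weak information about the other predictors. The intercept turns this information into what looks like an independent random effect for each subject. A single trial reveals the total variance, but not its division into within-subject and between-subject parts. Changing that division changes the role of the first predictor.

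For the normal design, we may take $t=\{2\log(40n)\}^{1/2}$. The next result shows that the resulting bound is attained when $k=0$.

\begin{theorem}\label{thm:one}
Under the normal design, suppose that $s(G+\log p)\le\sqrt n$ and that $n$ exceeds a constant depending only on $\lambda$. Then, for every model in $\mathcal P$,
$$\max_{g<h}\|\tilde B_{:,gh}-B_{:,gh}\|_2\le\frac{6\lambda}{\sqrt{\log n}}$$
with probability at least $1-e^{-\sqrt n}$.
\end{theorem}

Our bound for \eqref{eq:twotrial} requires neither A1 nor A2, and applies to responses with any numbers of categories. We use the following assumptions instead.
\begin{itemize}
\item[] \textbf{A3.} For each $m$, \eqref{eq:stein} holds with $0\le\tau_m\le1$ and $\E\exp\{r_m(X)^2/4\}\le2$.
\item[] \textbf{A4.} Each $\Sigma_m$ is invertible, and $T(y)'\Sigma_m^{-1}T(y)\le Q$ for all $m$ and $y$.
\end{itemize}
The normal and uniform designs satisfy A3. If the entries of $T$ lie in $[-1,1]$ and the eigenvalues of the $\Sigma_m$ are at least $\kappa>0$, then A4 holds with $Q=q/\kappa$. Write $\|b\|_{\Sigma}^2=b'\Sigma b$.

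\begin{theorem}\label{thm:two}
Suppose A3 and A4 hold. Let $\alpha\in(0,1)$ and $\ell=\log(8pq/\alpha)$. If $k\ge24Q\ell$, then with probability at least $1-\alpha$,
$$\|\hat b_m-b_m\|_{\Sigma_m}\le C\left(\sqrt{\frac{Q\ell}{n}}+\|b_m\|_{\Sigma_m}\sqrt{\frac{Q\ell}{k}}\right)\quad\text{for all }m\in[p],$$
where $C$ is an absolute constant.
\end{theorem}

The number of cells does not appear in this bound, and no sparsity is needed. The second term is a relative error, so a predictor with a weak effect needs few replicates.

We now combine the three theorems. Let $\mathcal R(n,k)$ be the infimum of all $\epsilon$ for which some estimator $\hat B$ satisfies
$$P\Big(\max_{m,\,g<h}|\hat B_{m,gh}-B_{m,gh}|>\epsilon\Big)\le1/3\quad\text{for every model in }\mathcal P .$$

\begin{corol}\label{cor:rates}
There are constants $c,C>0$, depending only on $\lambda$, such that the following statements hold when $n\ge C$ and $\min(s,G)\ge C\log n$.
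\begin{itemize}
\item[] (i) Under the normal design, if $s(G+\log p)\le\sqrt n$, then
$$\frac{c}{\sqrt{\log n}}\le\mathcal R(n,0)\le\frac{6\lambda}{\sqrt{\log n}}.$$
\item[] (ii) Under the uniform design, $c\le\mathcal R(n,0)\le\lambda$.
\item[] (iii) Under either design, for $1\le k\le n$,
$$\frac{c}{\sqrt{k\log n}}\le\mathcal R(n,k)\le C\sqrt{\frac{G^5\log(pG)}{k}}.$$
\end{itemize}
\end{corol}

For example, let $s$ and $G$ be large multiples of $\log n$, and let $p$ be a power of $n$. Under the normal design, $n$ trials on distinct subjects give an error of order $(\log n)^{-1/2}$. The same $n$ trials, taken in pairs on $n/2$ subjects, give $n^{-1/2}$ up to logarithmic factors.

Thresholding these estimators recovers $S_L$ whenever each of its members has an interaction coefficient larger than twice the error bound. By Theorem \ref{thm:lower}, the same rates therefore describe the smallest effect at which $S_L$ can be separated from $S_M$. Finding $S_I$ is much easier.

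\begin{remark}\label{rem:relevance}
Under either design and for every model in $\mathcal P$, thresholding $\|\hat\Gamma_m\|_\infty$ separates $S_I$ from the predictors with $\|B_{m,:}\|_1\ge CG^4(\ell/n)^{1/2}$, with probability at least $1-\alpha$. Here $C$ depends only on $\lambda$, and no replicates are used.
\end{remark}

\section{Computation and limitations}

When $\tau_m=1$ for all $m$, one matrix $\hat\Sigma_m$ serves every predictor. Given the $r_m(x_i)$, computing \eqref{eq:twotrial} then takes $O(npq+kq^2+pq^2+q^3)$ operations. It involves no tuning parameter and no sum over $\mathcal Y$. The estimator of Section \ref{sec:md} serves to establish the minimax rate, and we do not claim that it can be computed efficiently.

Estimator \eqref{eq:twotrial} requires a known continuous predictor distribution and conditionally independent trials. The constant $C$ in Theorem \ref{thm:lower} is large when $\lambda$ is small, and we have not optimized it. We also leave open the optimal power of $G$ in Corollary \ref{cor:rates}(iii).

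\begin{thebibliography}{99}
\small
\bibitem[Andrade et~al.(2024)]{Andrade} Andrade, F., Peyr\'e, G., and Poon, C. (2024). Sparsistency for inverse optimal transport. arXiv:2310.05461.
\bibitem[Cardell(1997)]{Cardell} Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. \textit{Econometric Theory}, 13:185--213.
\bibitem[Chen(2007)]{Chen} Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. \textit{Biometrics}, 63:413--421.
\bibitem[Cheng et~al.(2014)]{Cheng} Cheng, J., Levina, E., Wang, P., and Zhu, J. (2014). A sparse Ising model with covariates. \textit{Biometrics}, 70:943--953.
\bibitem[Hougaard(1986)]{Hougaard} Hougaard, P. (1986). A class of multivariate failure time distributions. \textit{Biometrika}, 73:671--678.
\bibitem[Khan and Tamer(2010)]{Khan} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica}, 78:2021--2042.
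\bibitem[Kim et~al.(2026)]{Kim} Kim, S., Xiao, L., An, X., and Lu, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685.
\bibitem[Kingman(1967)]{Kingman} Kingman, J. F. C. (1967). Completely random measures. \textit{Pacific Journal of Mathematics}, 21:59--78.
\bibitem[Klivans and Meka(2017)]{KM} Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In \textit{IEEE Symposium on Foundations of Computer Science}, 343--354.
\bibitem[Liang and Qin(2000)]{LQ} Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \textit{Journal of the Royal Statistical Society, Series B}, 62:773--786.
\bibitem[Matias(2002)]{Matias} Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. \textit{ESAIM: Probability and Statistics}, 6:271--292.
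\bibitem[Molstad and Rothman(2023)]{MR} Molstad, A. J. and Rothman, A. J. (2023). A likelihood-based approach for multivariate categorical response regression in high dimensions. \textit{Journal of the American Statistical Association}, 118:1402--1414. arXiv:2007.07953.
\bibitem[Molstad and Zhang(2022)]{MZ} Molstad, A. J. and Zhang, X. (2022). Conditional probability tensor decompositions for multivariate categorical response regression. arXiv:2206.10676.
\bibitem[Neuhaus et~al.(1991)]{Neuhaus} Neuhaus, J. M., Kalbfleisch, J. D., and Hauck, W. W. (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. \textit{International Statistical Review}, 59:25--35.
\bibitem[Ning et~al.(2017)]{Ning} Ning, Y., Zhao, T., and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. \textit{Annals of Statistics}, 45:2299--2327.
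\bibitem[Robins et~al.(2009)]{Robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electronic Journal of Statistics}, 3:1305--1321.
\bibitem[Ruelle(1987)]{Ruelle} Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. \textit{Communications in Mathematical Physics}, 108:225--239.
\bibitem[Stein(1981)]{Stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \textit{Annals of Statistics}, 9:1135--1151.
\bibitem[Stoker(1986)]{Stoker} Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \textit{Econometrica}, 54:1461--1481.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, 12:389--434.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
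\bibitem[Yatracos(1985)]{Yatracos} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Annals of Statistics}, 13:768--774.
\bibitem[Zhao et~al.(2024)]{ZMR} Zhao, H., Molstad, A. J., and Rothman, A. J. (2024). Subspace decompositions for association structure learning in multivariate categorical response regression. arXiv:2410.04356.
\end{thebibliography}

\newpage
\begin{center}\Large Supplementary Material\end{center}
\appendix

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Main proof}\label{sec:main}

We construct a prior on $\mathcal P$ for each $v\in[1,2]$. We then state three lemmas and deduce the theorem from them. The lemmas are proved in Section \ref{sec:lemmas}.

Let $J$ be a positive integer and $N$ a positive even integer, both chosen below. Set
$$\eta=\frac{\min(\lambda,1)}4,\qquad \sigma=\sqrt{N+1},\qquad w=\frac{\eta\sigma}{16t},\qquad a_v=\frac4{3+v},\qquad \rho_v=\frac{v^2}{3-v}.$$

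\paragraph{The slopes.} We use $J$ responses $y_1,\dots,y_J$, together with $N$ triples of further responses $(y_{l1},y_{l2},y_{l3})$, $l\in[N]$. Any remaining responses enter neither the slopes nor the intercept. In each triple, the third response selects one of the first two. The selected and unselected values are
$$y_l^+=\frac{y_{l1}+y_{l2}}2+y_{l3}\frac{y_{l1}-y_{l2}}2,\qquad y_l^-=\frac{y_{l1}+y_{l2}}2-y_{l3}\frac{y_{l1}-y_{l2}}2 .$$
The map $(y_{l1},y_{l2},y_{l3})\mapsto(y_l^+,y_l^-,y_{l3})$ is a bijection of $\{\pm1\}^3$. Let $L=\sum_ly_l^+$, $U=L/\sigma$ and $U^-=\sum_ly_l^-/\sigma$. Define
\begin{equation}\label{eq:beta1}
\beta_1(y)=w(a_vU+U^-)=\frac{\eta}{32t}\sum_{l=1}^N\big\{(a_v+1)(y_{l1}+y_{l2})+(a_v-1)y_{l3}(y_{l1}-y_{l2})\big\}.
\end{equation}
Let $\beta_{j+1}(y)=\eta y_j$ for $j\in[J]$, and set all other slopes to zero. Since $a_1=1$, hypothesis $H_0$ holds when $v=1$. When $v>1$, we have $S_L=\{1\}$ and
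\begin{equation}\label{eq:separation}
\max_{g<h}|B_{1,gh}|=\frac{\eta(v-1)}{32t(3+v)}\ge\frac{\eta(v-1)}{160t}.
\end{equation}

\paragraph{The intercept.} Let $\nu(L)=\binom{N}{(N+L)/2}$, and let $L_0$ be the largest even integer not exceeding $\eta N$. Define
$$\psi_v(L)=-\frac{L^2}{2v\sigma^2}-\log\nu(L)\quad\text{if }|L|\le L_0,\qquad \psi_v(L)=\psi_v(L_0)\quad\text{otherwise}.$$
Let $\mathcal Z=\{\pm1\}^J\times[-\eta\sigma/8,\eta\sigma/8]$, with points $z=(\xi,\zeta)$. Let $\mu$ be the product of counting measure and the measure $\exp\{-(\rho_v/2+v/4)\zeta^2\}\,d\zeta$.

Let $M$ be the completely random measure on $\mathcal Z$ \citep{Kingman} satisfying
\begin{equation}\label{eq:laplace}
\E\exp\Big(-\int f\,dM\Big)=\exp\Big(-\int\sqrt f\,d\mu\Big),\qquad f\ge0 .
\end{equation}
The masses $u$ and locations $z$ of its atoms form a Poisson process with intensity $(4\pi)^{-1/2}u^{-3/2}\,du\,\mu(dz)$. The measure $M$ is almost surely finite and nonzero, and its restrictions to disjoint sets are independent. We draw $M$ once, independently of the predictors, and set
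\begin{equation}\label{eq:beta0}
\beta_0(y)=\psi_v(L)+\log\int\exp\Big(\zeta U+\eta\sum_{j=1}^J\xi_jy_j\Big)M(dz).
\end{equation}

\begin{lemma}\label{lem:class}
If $J+1\le s$ and $J+3N\le G$, then this model belongs to $\mathcal P$ almost surely.
\end{lemma}

Write $\bar x=wx_1$ and $\phi=\zeta+a_v\bar x$. Given $M$, we have $P(Y=y\mid x)\propto\int K_x(y,z)M(dz)$, where
\begin{equation}\label{eq:kernel}
K_x(y,z)=\exp\Big\{\psi_v(L)+\phi U+\bar xU^-+\eta\sum_{j=1}^J(\xi_j+x_{j+1})y_j\Big\}.
\end{equation}
Let $f_x(z)=\sum_yK_x(y,z)$. By the bijection above, $f_x(z)$ equals a factor free of $z$ times
\begin{equation}\label{eq:fx}
\Lambda_v(\phi)\prod_{j=1}^J\cosh\{\eta(\xi_j+x_{j+1})\},\qquad\text{where }\ \Lambda_v(\phi)=\sum_L\nu(L)e^{\psi_v(L)+\phi L/\sigma}.
\end{equation}
For a positive continuous function $f$ on $\mathcal Z$, let $M_f$ and $p_f$ be the probability measures proportional to $f\,dM$ and $\sqrt f\,d\mu$, respectively. A trial at $x$ can be generated by drawing $z$ from $M_{f_x}$ and then drawing $y$ from $K_x(\cdot,z)/f_x(z)$.

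Part (i) of the next lemma is a classical property of stable weights. Part (ii) shows when a single $M$ behaves like independent random effects.

\begin{lemma}\label{lem:stable}
(i) Averaged over $M$, one draw from $M_f$ has distribution $p_f$. The joint distribution of two draws is an equal mixture of two independent draws from $p_f$ and one draw from $p_f$ repeated.

(ii) Given $M$, take one or two draws from each of $M_{f_1},\dots,M_{f_n}$, all independently. The joint distribution of the draws is within total variation distance
$$4\sum_{i\ne i'}\int\min(dp_{f_i},dp_{f_{i'}})$$
of the distribution obtained by using an independent copy of $M$ for each $i$.
\end{lemma}

Let $P^{(1)}_{v,x}$ and $P^{(2)}_{v,x}$ be the distributions of one trial and of two trials at $x$, averaged over $M$. For nonnegative arrays $A$ and $\tilde A$, write $H^2(A,\tilde A)=\sum(A^{1/2}-\tilde A^{1/2})^2$.

\begin{lemma}\label{lem:close}
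There are an absolute constant $C_0$ and constants $C_1,c_1>0$, depending only on $\lambda$, such that for $|x_1|\le t$ and $v\in[1,2]$,
$$H^2(P^{(1)}_{v,x},P^{(1)}_{1,x})\le C_1e^{-c_1N},\qquad H^2(P^{(2)}_{v,x},P^{(2)}_{1,x})\le C_0(v-1)^2+C_1e^{-c_1N}.$$
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.} By \eqref{eq:fx}, the variables $\xi_1,\dots,\xi_J,\zeta$ are independent under $p_{f_x}$. Moreover, $P(\xi_j=1)=\pi(x_{j+1})$, where
$$\log\frac{\pi(u)}{1-\pi(u)}=\frac12\log\frac{\cosh\{\eta(u+1)\}}{\cosh\{\eta(u-1)\}}.$$
The function $\pi$ is strictly increasing and $\Pi$ is nondegenerate. Jensen's inequality therefore gives
$$\gamma:=\big\{\E\sqrt{\pi(X_1)}\big\}^2+\big\{\E\sqrt{1-\pi(X_1)}\big\}^2<1 .$$
The overlap $\int\min(dp_{f_x},dp_{f_{\tilde x}})$ is at most the overlap of the two distributions of $\xi$. Using $\min(a,b)\le\sqrt{ab}$, its expectation for two independent subjects is at most $\gamma^J$.

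Let $\mathbb P_v$ be the distribution of the whole data set under the prior indexed by $v$. Condition on the predictors and apply Lemma \ref{lem:stable}(ii). At an expected cost of $4n^2\gamma^J$ in total variation, we may replace $\mathbb P_v$ with a distribution under which the subjects are independent, with responses drawn from $P^{(1)}_{v,x_i}$ or $P^{(2)}_{v,x_i}$. We do the same for $\mathbb P_1$.

With probability at least $19/20$, every subject has $|x_{i1}|\le t$. Total variation distance is at most $H$, and $H^2$ is subadditive over products of probability distributions. Hence Lemma \ref{lem:close} gives
$$\|\mathbb P_v-\mathbb P_1\|_{\rm TV}\le\frac1{20}+8n^2\gamma^J+\big\{C_0k(v-1)^2+C_1ne^{-c_1N}\big\}^{1/2}.$$
Choose $J$ and $N$ of order $\log n$ so that $8n^2\gamma^J\le1/20$ and $C_1ne^{-c_1N}\le1/200$. Lemma \ref{lem:class} applies if the constant $C$ in the theorem is large enough. Take $v-1=c_2(k+1)^{-1/2}$, where $c_2\in(0,1]$ is an absolute constant with $C_0c_2^2\le1/200$. Then $\|\mathbb P_v-\mathbb P_1\|_{\rm TV}\le1/5$.

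It follows that the two error probabilities of any test, averaged over the two priors, sum to at least $4/5$. By \eqref{eq:separation}, the theorem holds with $c=c_2/640$. \quad$\blacksquare$

\subsection{Proofs of results in Section \ref{sec:main}}\label{sec:lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:class}.} For even $L$ with $0\le L\le N-2$, put $u=(L+1)/(N+1)$. Then $\nu(L+2)/\nu(L)=(1-u)/(1+u)$. The increment of $-L^2/(2v\sigma^2)-\log\nu(L)$ from $L$ to $L+2$ is therefore
\begin{equation}\label{eq:increment}
\log\frac{1+u}{1-u}-\frac{2u}v .
\end{equation}
This is nonnegative because $v\ge1$, and it is at most $3\eta$ when $u\le\eta\le1/4$. By symmetry, $\psi_v$ changes by at most $3\eta$ between neighboring values of $L$.

Changing one response in a triple changes $L$ by at most $2$. It thus changes $\zeta U$ by at most $\eta/4$, and changes \eqref{eq:beta0} by at most $3\eta+\eta/4\le\lambda$. Changing one of $y_1,\dots,y_J$ changes \eqref{eq:beta0} by at most $2\eta\le\lambda$. This proves A1.

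There are $J+1$ relevant predictors. The sum in A2 equals $\eta$ for each of $y_1,\dots,y_J$. By \eqref{eq:beta1}, it is at most $\eta/(16t)$ for a response in a triple. This proves A2. \quad$\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:stable}.} For (i), rescale $f$ so that $\int\sqrt f\,d\mu=1$, and write $p=p_f$. Let $W(A)=\int_Af\,dM$ and $W=W(\mathcal Z)$. By \eqref{eq:laplace},
$$\E e^{-uW(A)}=e^{-p(A)\sqrt u},\qquad \E\{W(A)e^{-uW(A)}\}=\frac{p(A)}{2\sqrt u}e^{-p(A)\sqrt u}.$$
We use $W^{-1}=\int_0^\infty e^{-uW}du$, $W^{-2}=\int_0^\infty ue^{-uW}du$, and independence over disjoint sets. For disjoint $A$ and $\tilde A$, these give
\begin{align*}
\E M_f(A)&=p(A)\int_0^\infty\frac{e^{-\sqrt u}}{2\sqrt u}\,du=p(A),\\
\E\{M_f(A)M_f(\tilde A)\}&=p(A)p(\tilde A)\int_0^\infty\frac{e^{-\sqrt u}}4\,du=\frac{p(A)p(\tilde A)}2 .
\end{align*}
Taking $\tilde A=A^c$ yields $\E M_f(A)^2=\{p(A)^2+p(A)\}/2$. By bilinearity,
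$$\E\{M_f(A)M_f(\tilde A)\}=\{p(A)p(\tilde A)+p(A\cap\tilde A)\}/2$$
for all measurable $A$ and $\tilde A$. This is (i).

For (ii), partition $\mathcal Z$ into sets $A_1,\dots,A_n$ such that $p_{f_i}$ has the largest of the $n$ densities on $A_i$. Then
$$p_{f_i}(A_i^c)\le\sum_{i'\ne i}\int\min(dp_{f_i},dp_{f_{i'}}).$$
Let $M^{(i)}$ agree with $M$ on $A_i$, and with a fresh independent copy of $M$ on $A_i^c$. Because the $A_i$ are disjoint, the $M^{(i)}$ are independent copies of $M$.

The measures $M_{f_i}$ and $M^{(i)}_{f_i}$ are proportional on $A_i$. Their total variation distance is thus at most $M_{f_i}(A_i^c)+M^{(i)}_{f_i}(A_i^c)$. By (i), this has expectation $2p_{f_i}(A_i^c)$. Summing over the draws, of which there are at most two for each $i$, proves (ii). \quad$\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:close}.} We write $\varepsilon$ for any quantity bounded in absolute value by $Ce^{-cN}$, where $C$ and $c$ depend only on $\lambda$. We may assume that $N$ is large, by increasing $C_1$ if necessary. Let $d=2/\sigma$, so that $U$ takes values in the lattice $d\mathbb Z$. Let $\varphi(\cdot\,;m,v)$ be the ${\rm N}(m,v)$ density. Since $|\bar x|\le\eta\sigma/16$ and $a_v\le1$, we have $|v\phi|\le3\eta\sigma/8$ throughout $\mathcal Z$.

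\medskip
\noindent\textit{Step 1: the distribution of $U$ given $z$.} For $|L|\le L_0$, we have $\nu(L)e^{\psi_v(L)}=e^{-U^2/(2v)}$. For $|L|>L_0$, the left side is at most the right side, because \eqref{eq:increment} is nonnegative. Here $\nu(L)=0$ for $|L|>N$.

Poisson summation shows that $\sum_{u\in d\mathbb Z}d\,\varphi(u;m,v)=1+\varepsilon$, uniformly in $m\in\R$ and $v\in[1,2]$. Also, $L_0/\sigma\ge3\eta\sigma/4$. When $m=v\phi$, the terms with $|u|>L_0/\sigma$ therefore contribute only $\varepsilon$. Completing the square, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda_v(\phi)=d^{-1}\sqrt{2\pi v}\;e^{v\phi^2/2}(1+\varepsilon)
\end{equation}
uniformly on $\mathcal Z$. The same calculation shows that the distribution of $U$ given $z$ is within $\ell_1$-distance $\varepsilon$ of the array $d\,\varphi(u;v\phi,v)$, $u\in d\mathbb Z$.

\medskip
\noindent\textit{Step 2: the distribution of $\phi$ under $p_{f_x}$.} By \eqref{eq:fx} and \eqref{eq:Lambda}, the density of $\zeta$ on $[-\eta\sigma/8,\eta\sigma/8]$ is proportional to
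$$(1+\varepsilon)\exp\Big\{-\Big(\frac{\rho_v}2+\frac v4\Big)\zeta^2+\frac v4(\zeta+a_v\bar x)^2\Big\}\ \propto\ (1+\varepsilon)\exp\Big(-\frac{\rho_v}2\zeta^2+\frac{va_v\bar x}2\,\zeta\Big).$$
The last exponential is the kernel of a normal distribution with mean $a_v(3-v)\bar x/(2v)$ and variance $(3-v)/v^2$. This mean has absolute value at most $\eta\sigma/16$, and this variance is at most $2$. The normal distribution thus puts mass $\varepsilon$ outside the interval.

Consequently, $v\phi=v\zeta+va_v\bar x$ is within total variation distance $\varepsilon$ of a normal variable with variance $3-v$ and mean
$$a_v\bar x\Big(\frac{3-v}2+v\Big)=2\bar x .$$

\medskip
\noindent\textit{Step 3: one trial.} By Lemma \ref{lem:stable}(i), $z$ has distribution $p_{f_x}$. We average the arrays of Step 1, whose total masses are bounded uniformly in $\phi$, over the normal distribution of Step 2. This shows that the distribution of $U$ is within $\ell_1$-distance $\varepsilon$ of $d\,\varphi(u;2\bar x,3)$. This array does not depend on $v$.

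By \eqref{eq:kernel}, the vector $(y_l^+)_l$ is uniform given $U$. Since $\xi$ and $\zeta$ are independent, all other coordinates are independent of $(y_l^+)_l$, and their distribution does not depend on $v$. As $H^2$ is at most the $\ell_1$-distance, the first inequality follows.

\medskip
\noindent\textit{Step 4: two trials.} By Lemma \ref{lem:stable}(i), $P^{(2)}_{v,x}$ is an equal mixture of two components. Since $H^2$ is jointly convex, it suffices to compare the components separately. In the first, the trials are independent, and Step 3 applies.

In the second, the trials share one $z$. As in Step 3, only the distribution of the pair $(U,\tilde U)$ depends on $v$. By Steps 1 and 2, it is within $\ell_1$-distance $\varepsilon$ of $d^2\varphi_v(u,\tilde u)$. Here $\varphi_v$ is the bivariate normal density with means $2\bar x$, variances $3$ and covariance $3-v$. Its covariance matrix has eigenvalues $v$ and $6-v$, both in $[1,5]$. Hence
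$$\big|\partial_v\sqrt{\varphi_v(u,\tilde u)}\big|\le C\exp\big[-c\{(u-2\bar x)^2+(\tilde u-2\bar x)^2\}\big]$$
for absolute constants $C$ and $c$. Apply the mean value theorem and sum over $(d\mathbb Z)^2$, using $d\le2$. This gives $H^2(d^2\varphi_v,d^2\varphi_1)\le C(v-1)^2$ with $C$ absolute. The triangle inequality for $H$ completes the proof. \quad$\blacksquare$

\section{Proof of Theorem \ref{thm:one}}

Define $W_g=|X'B_{:,g}|+\sum_{h\ne g}|X'B_{:,gh}|$. Then $|\langle\theta_g,Z_g\rangle|\le W_g$, and changing $y_g$ changes the exponent in \eqref{eq:model} by at most $\lambda+2W_g$. By A2, $W_g$ is a $\lambda$-Lipschitz function of $X$ with $\E W_g\le\lambda$. Let $\mathcal D_g^*$ be the criterion $\mathcal D_g$ with $\E_n$ replaced by $\E$.

\medskip
\noindent\textit{Step 1: $\mathcal D_g^*(\hat\theta_g)$ is small.} Because $\expit$ is a distribution function, $I_\Delta\expit(2\langle\theta,Z_g\rangle\pm\lambda)$ is an average of indicators of intersections of two halfspaces. Fix $g$, and fix a set of $\min(3s,p)$ rows containing the nonzero rows of $\theta$ and $\Delta$. These intersections, and the events $\{I_\Delta=1,Y_g=1\}$, then form classes of VC dimension at most $CsG$.

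Over a class of events with VC dimension $D$, the expected supremum of $|\E_n-\E|$ is at most $C(D/n)^{1/2}$ \citep[Theorem 8.3.23]{Vershynin}. Apply McDiarmid's inequality and a union bound over the at most $Gp^{3s}$ choices of $g$ and rows. Since $s(G+\log p)\le\sqrt n$,
$$\max_g\sup_{\theta\in\Theta_s}|\mathcal D_g(\theta)-\mathcal D_g^*(\theta)|\le Cn^{-1/4}$$
with probability at least $1-e^{-\sqrt n}$. By \eqref{eq:sandwich}, $\mathcal D_g^*(\theta_g)\le0$. On this event, it follows that
\begin{equation}\label{eq:small}
\mathcal D_g^*(\hat\theta_g)\le(2C+1)n^{-1/4}\quad\text{for all }g.
\end{equation}

\medskip
\noindent\textit{Step 2: $\mathcal D_g^*$ is larger away from $\theta_g$.} Fix $\theta\in\Theta_s$ and let $\Delta=\theta-\theta_g$. Use $I_\Delta$ in the first term of the criterion and $I_{-\Delta}$ in the second. The derivative of $\expit$ at $a$ is at least $e^{-|a|}/4$. Together with \eqref{eq:sandwich}, this gives
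\begin{equation}\label{eq:large}
2\mathcal D_g^*(\theta)\ge\frac\lambda2e^{-3\lambda}\,\E\big\{e^{-2W_g}\mathbf 1(|\langle\Delta,Z_g\rangle|\ge2\lambda)\big\}.
\end{equation}
Let $u=(\log n)^{1/2}/\sqrt8$, and suppose that $\|\Delta_{:,h}\|_2\ge2\lambda/u$ for some $h\ne g$. Consider the event
$$\mathcal E=\{|X'\Delta_{:,h}|\ge2\lambda,\ \ \max(W_g,W_h)\le\lambda(1+2u)\}.$$
For large $n$, the first condition has probability at least $e^{-u^2}$. By Gaussian concentration, the second fails with probability at most $2e^{-2u^2}$. Thus $P(\mathcal E)\ge e^{-u^2}/2$ for large $n$.

Given $X$ and $Y_{-h}$, at least one value of $Y_h$ makes $|\langle\Delta,Z_g\rangle|\ge|X'\Delta_{:,h}|$. That value has conditional probability at least $e^{-\lambda-2W_h}/2$. Hence \eqref{eq:large} implies
$$\mathcal D_g^*(\theta)\ge c\,e^{-u^2-8\lambda u}=c\,n^{-1/8}e^{-8\lambda u},$$
where $c>0$ depends only on $\lambda$. For large $n$, this exceeds the bound in \eqref{eq:small}. Therefore every column $h\ne g$ of $\hat\theta_g-\theta_g$ has norm less than $2\lambda/u\le6\lambda/\sqrt{\log n}$. \quad$\blacksquare$

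\section{Proof of Theorem \ref{thm:two}}

Fix $m$ and write $\Sigma=\Sigma_m$. The matrices $\tau_m(x_i)\Sigma^{-1/2}V_iV_i'\Sigma^{-1/2}/2$, $i\in[k]$, are independent and positive semidefinite. They have mean $I_q$ and spectral norm at most $2Q$. For $0<\epsilon\le1$, the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp} gives
$$P\big(\|\Sigma^{-1/2}\hat\Sigma_m\Sigma^{-1/2}-I_q\|>\epsilon\big)\le2q\exp\{-k\epsilon^2/(6Q)\}.$$
Take $\epsilon=(6Q\ell/k)^{1/2}\le1/2$. The right side is then $2qe^{-\ell}$.

Next, let $u_i=r_m(x_i)\Sigma^{-1/2}T(y_i)$ and $R=\sum_{i=1}^nr_m(x_i)^2$, so that $\sum_i\|u_i\|_2^2\le QR$. By A3, $\E e^{R/4}\le2^n$, and hence $(\E R^{\ell/2})^{1/\ell}\le C\sqrt{n+\ell}$. Also, $Q\ge\E\{\tau_m(X)T(Y)'\Sigma^{-1}T(Y)\}\ge q$, so $2\le\ell\le k\le n$. Symmetrization and the Kahane--Khintchine inequality give
$$\Big\{\E\Big\|\sum_{i=1}^n(u_i-\E u_i)\Big\|_2^\ell\Big\}^{1/\ell}\le2\sqrt{\ell Q}\,(\E R^{\ell/2})^{1/\ell}\le C\sqrt{\ell Qn}.$$
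By Markov's inequality, $\|\Sigma^{-1/2}(\hat\Gamma_m-\Gamma_m)\|_2\le eC(Q\ell/n)^{1/2}$ with probability at least $1-e^{-\ell}$.

Finally, $\hat b_m-b_m=\hat\Sigma_m^{-1}\{(\hat\Gamma_m-\Gamma_m)-(\hat\Sigma_m-\Sigma)b_m\}$. When both bounds hold,
$$\|\hat b_m-b_m\|_\Sigma\le2\|\Sigma^{-1/2}(\hat\Gamma_m-\Gamma_m)\|_2+2\epsilon\|b_m\|_\Sigma .$$
The probability that either bound fails for some $m$ is at most $3pqe^{-\ell}\le\alpha$. \quad$\blacksquare$

\section{Proofs of Corollary \ref{cor:rates} and Remark \ref{rem:relevance}}

We first show that A1 and A2 imply A4. In this section, $C$ depends only on $\lambda$.

\begin{lemma}\label{lem:width}
Under either design, for every model in $\mathcal P$, every $m$ and every $b\in\R^q$,
$$\max_{g<h}|b_{gh}|\le C\|b\|_{\Sigma_m},\qquad \|b\|_1\le CG^2\|b\|_{\Sigma_m},\qquad \|B_{m,:}\|_{\Sigma_m}^2\le\lambda G .$$
In particular, A4 holds with $Q=CG^4$.
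\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:width}.} Fix $g\ne h$. Under either design, $\E W_g\le\lambda$ and $P\{\tau_m(X)\ge1/5\}\ge3/4$. By Markov's inequality, the event $\{W_g+W_h\le4\lambda,\ \tau_m(X)\ge1/5\}$ has probability at least $1/4$.

On this event, given $X$ and the other responses, each of the four values of $(Y_g,Y_h)$ has probability at least $e^{-10\lambda}/4$. The conditional variance of $b'T(Y)$ is thus at least $e^{-10\lambda}$ times its variance when $(Y_g,Y_h)$ is uniform. The latter variance is at least $b_{gh}^2+(b_g+\sum_{l\ne g,h}b_{gl}Y_l)^2$. By the law of total variance,
$$\|b\|_{\Sigma_m}^2=\E[\tau_m(X)\Var\{b'T(Y)\mid X\}]\ge\frac{e^{-10\lambda}}{20}\Big\{b_{gh}^2+\Big(|b_g|-\sum_{l\ne g}|b_{gl}|\Big)_+^2\Big\}.$$
Hence $|b_{gh}|\le C\|b\|_{\Sigma_m}$ and $|b_g|\le CG\|b\|_{\Sigma_m}$. This proves the first two inequalities.

Since $|b'T(y)|\le\|b\|_1$, we have $T(y)'\Sigma_m^{-1}T(y)=\sup_{b\ne0}\{b'T(y)\}^2/\|b\|_{\Sigma_m}^2\le CG^4$. Finally, by \eqref{eq:identity} and A2,
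$$\|B_{m,:}\|_{\Sigma_m}^2=\E\{X_m\beta_m(Y)\}\le\|B_{m,:}\|_1\le\lambda G.\quad\blacksquare$$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rates}.} Suppose $\mathcal R(n,k)$ were less than half of the separation in Theorem \ref{thm:lower}. Thresholding an estimator would then give a test whose two error probabilities are each at most $1/3$, contradicting that theorem. The lower bounds follow by taking $t=\{2\log(40n)\}^{1/2}$ for the normal design and $t=1$ for the uniform design.

The upper bound in (i) is Theorem \ref{thm:one}. By A2, the estimator $\hat B=0$ has error at most $\lambda$, which gives the upper bound in (ii).

For (iii), let $\alpha=1/3$ and $Q=CG^4$. If $k\ge24Q\ell$, then Theorem \ref{thm:two} and Lemma \ref{lem:width} bound the error by $C\{(G^4\ell/n)^{1/2}+(G^5\ell/k)^{1/2}\}$. This suffices because $k\le n$ and $\ell\le C\log(pG)$. If $k<24Q\ell$, then $\hat B=0$ attains the stated bound. \quad$\blacksquare$

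\bigskip
\noindent\textbf{Proof of Remark \ref{rem:relevance}.} By \eqref{eq:identity}, $\Gamma_m=0$ for $m\in S_I$. For every $m$, Lemma \ref{lem:width} gives
$$\|B_{m,:}\|_1^2\le CG^4\,B_{m,:}'\Gamma_m\le CG^4\|B_{m,:}\|_1\|\Gamma_m\|_\infty .$$
Thus $\|\Gamma_m\|_\infty\ge\|B_{m,:}\|_1/(CG^4)$. Each entry of $X_mT(Y)$ has absolute value $|X_m|$, and so is sub-Gaussian. A union bound gives $\max_m\|\hat\Gamma_m-\Gamma_m\|_\infty\le C(\ell/n)^{1/2}$ with probability at least $1-\alpha$. Thresholding at this level proves the claim. \quad$\blacksquare$

\end{document}
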